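# Instance-Optimal Active Exploration in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moves in a known Markov decision process (MDP) and receives a noisy reading of an unknown mean in each state that it enters. After $n$ steps it must estimate a given linear function of the means, such as the means themselves, their average, or the value function of a policy. Existing theory compares algorithms with the optimum as $n\to\infty$. We characterize the minimax error at finite $n$, including budgets too small to visit most states. The characterization is an explicit semidefinite program, and it holds for every communicating MDP, every linear target and every profile of noise variances. It yields a polynomial-time algorithm that matches the best history-dependent policy and estimator with budget $n$, up to a universal constant factor and a geometrically decaying term. The algorithm uses $n+D$ steps times a polylogarithmic factor, where $D$ is the time needed to return to the initial distribution. No ergodicity, reversibility or mixing assumption is needed. If the noise has bounded kurtosis, its variances need not be known.

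## 1 Introduction

In *active exploration*, a learner decides where to measure so that its final estimates are as accurate as possible. When any site can be queried at any time, the best allocation depends only on the noise levels, and bandit algorithms can learn it (Antos et al., 2010; Carpentier et al., 2011).

Tarbouriech and Lazaric (2019) asked what happens when the learner must travel between sites through an MDP, as a mobile pollution sensor does. They solved the limit $n\to\infty$ by a convex program and gave an algorithm that approaches this limit in ergodic MDPs. They also showed that the limiting solution can be arbitrarily bad for a finite budget. For that case they proposed a heuristic based on the spectral gap. They asked for lower bounds, and whether ergodicity is needed.

The finite-budget problem combines two difficulties. First, it contains the traveling salesman problem with directed and random moves. Second, good estimation need not require visiting every state. The average pollution over a large region can be estimated from a small fraction of the sites, and the error then depends on the whole joint law of the visited set. Visit frequencies, spectral gaps and cover times do not determine it.

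Let $\mathcal R_n$ be the minimax squared error with $n$ steps in an MDP with $S$ states. We give a polynomial-time algorithm with

$$\text{error}\le480\,\mathcal R_n+\varepsilon\mathcal R_0\qquad\text{after}\qquad O\big((n+D)\log^4(2S)\log(1/\varepsilon)\big)\ \text{steps}.$$

Here $D$ is at most the diameter, and $D=1$ if there is a reset action. Our contributions are the following: **1)** we define a semidefinite program and prove that its value bounds from below the error of every policy and estimator, **2)** we turn any solution of the program into an algorithm that attains this value up to a constant, **3)** we show that a pilot phase removes the need to know the variances, **4)** we show by examples that neither stationary policies nor efficient algorithms without extra steps can have such a guarantee.

**Related work.** Cheung (2019) optimizes concave functions of the visit frequencies in unknown communicating MDPs. Mutný et al. (2023) treat experimental design in Markov chains, and Gu et al. (2026) treat model estimation. All three measure performance against an optimal occupancy measure. Tarbouriech et al. (2021) collect prescribed samples at a cost of about one diameter per sample. For finite horizons, Mutti et al. (2022) show that optimal exploration needs memory and is NP-hard. Nawaz and Ornik (2022) and Haslegrave et al. (2020) study how to visit all states. Singh et al. (2009) plan deterministic sensing paths for a submodular objective under a known prior.

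The closest statistical work is that of Chen et al. (2020). They *fix* the law of the sampled set and use a semidefinite program to approximate the best estimator that is *linear* in the readings. We optimize over all laws that an MDP can generate, and compete with adaptive policies and nonlinear estimators. We know of no earlier guarantee of this kind.

We borrow several techniques:

- realizing flows by lifted chains and stopping rules (Lovász and Winkler, 1995; Chen et al., 1999);
- inverse-probability weights (Horvitz and Thompson, 1952) and repeated estimation of a residual (Halton, 1962);
- Gaussian priors obtained from semidefinite duality (Juditsky and Nemirovski, 2018);
- clustering by random clocks (Miller et al., 2015).

## 2 Preliminaries

**Active exploration in MDPs.** The MDP has a set $\mathcal S$ of $S$ states, finitely many actions, transition probabilities $p(s'|s,a)$ and an initial distribution $\rho$. The agent starts at $s_0\sim\rho$. At step $t\ge1$ it plays $a_{t-1}$, moves to $s_t\sim p(\cdot|s_{t-1},a_{t-1})$ and receives a fresh reading $y_t\sim\nu(s_t)$. A policy may be randomized and may depend on all past states, actions and readings.

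Fix $\sigma\in[0,1]^{\mathcal S}$. We call $\nu$ *admissible* if each $\nu(s)$ is supported in $[-1,1]$ and has variance at most $\sigma_s^2$. We write $\mu_s$ for its mean. The *target* is $W\mu$, where $W$ is a given real matrix with $S$ columns. The minimax error is

$$\mathcal R_n=\inf_{\text{policy},\ \hat\theta}\ \ \sup_{\nu\text{ admissible}}\ \mathbb E\,|\hat\theta-W\mu|^2,\tag{1}$$

where $\hat\theta$ is any estimator based on $n$ steps and $|\cdot|$ is the Euclidean norm. With no data, the error is $\mathcal R_0=\max_{\mu\in[-1,1]^{\mathcal S}}|W\mu|^2$. We put $M=W^\top W$.

The choice $W=I/\sqrt S$ gives the mean squared error studied by Tarbouriech and Lazaric (2019), without their normalization by $n$ and their free initial samples. A single row gives a spatial average. If $\mu$ is a reward, the value function of a fixed policy is also of the form $W\mu$.

**Assumption 1.** *The MDP is communicating, and $p$ and $\rho$ are known.*

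A *restart* is a routine that ignores the readings and, from any state, stops in a state with law $\rho$. We fix one whose expected duration from every state is at most $D$, where $D\ge1$. One can always draw a state from $\rho$ and travel to it, which takes at most the diameter in expectation.

**Assumption 2.** *The bounds $\sigma_s$ are known.*

The choice $\sigma\equiv1$ is always valid. Sect. 4 treats unknown variances.

**Technical tools.** We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, and $H_s$ for column $s$ of a matrix $H$. Let $\mathcal C$ be the set of positive semidefinite $S\times S$ matrices whose diagonal entries are at most 1.

**Proposition 1.** *The following facts are standard.*

*(a) (Schur.) If $Q,Q'\succeq0$, then $Q\circ Q'\succeq0$.*

*(b) (Rietz, 1974; Nesterov, 1998.) $\max_{C\in\mathcal C}\langle M,C\rangle\le\frac\pi2\mathcal R_0$.*

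*(c) (Semidefinite duality.) For symmetric $Q$, $\ \min\{\sum_s\beta_s:\beta\ge0,\ Q\preceq\operatorname{diag}\beta\}=\max_{\Sigma\in\mathcal C}\langle\Sigma,Q\rangle$.*

*(d) (Sion, 1958.) Let a continuous function on a product of two convex sets be convex in the first argument and concave in the second. If one of the sets is compact, then $\inf\sup=\sup\inf$.*

## 3 The Finite-Budget Case

### 3.1 A Semidefinite Formulation

The asymptotic problem describes a policy by its one-step flow. We use the flow between the readings that the agent chooses to *record*, which may be many steps apart.

Add a node $o$, which stands for a restart, and let $\mathcal S^+=\mathcal S\cup\{o\}$. Put $\rho_o=\rho$, and let $\rho_s$ be the point mass at $s\in\mathcal S$. A *leg* from node $u$ starts with law $\rho_u$ and moves for a random time. It ends at node $s\in\mathcal S$ by recording the reading received on arrival at $s$, or it ends at node $o$ by quitting.

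A *design* consists of nonnegative numbers $X(u,v)$ and $\lambda_u(s,a)$, for $u,v\in\mathcal S^+$. They represent the expected number of legs from $u$ to $v$ and the expected number of plays of $(s,a)$ during legs from $u$. For all $u\in\mathcal S^+$ and $s\in\mathcal S$ they must satisfy

$$\begin{aligned}
&\textstyle\sum_vX(u,v)=\sum_vX(v,u)=:x_u,\\
&\textstyle X(u,s)\le\mathrm{in}_u(s):=\sum_{s',a}p(s|s',a)\lambda_u(s',a),\\
&\textstyle\sum_a\lambda_u(s,a)\le\mathrm{at}_u(s):=x_u\rho_u(s)+\mathrm{in}_u(s)-X(u,s).
\end{aligned}\tag{2}$$

The *cost* of the design is $Dx_o+\sum_{u,s,a}\lambda_u(s,a)$. We refer to a design by $X$. The designs of cost at most $m$ form a compact polytope $\mathcal X_m=m\mathcal X_1$.

**Lemma 1.** *Run any policy for $n$ steps. Mark some of the times $1,\dots,n$, where the decision to mark $t$ depends only on $s_0,\dots,s_t$. List the states at the marked times, and put $o$ at both ends of the list. Let $X(u,v)$ be the expected number of times that $v$ directly follows $u$ in the list. Then $X\in\mathcal X_{n+D}$.*

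For a function $f$ from $\mathcal S$ to a Euclidean space, set $f_o=0$. Define its energy, and the symmetric matrix $L_X$, by

$$\mathcal E_X(f)=\tfrac12\sum_{u,v\in\mathcal S^+}X(u,v)|f_u-f_v|^2=\sum_{s,s'\in\mathcal S}(L_X)_{ss'}\langle f_s,f_{s'}\rangle .$$

We call $X$ *regular* if $L_X\succ0$. In that case every $x_u$ is positive. Regular designs of any positive cost exist: apply Lemma 1 to $S$ steps of the uniformly random policy with every time marked, and rescale.

A regular design is executed as follows, with the convention $0/0=0$. During a leg from $u$, the agent in state $s$ plays $a$ with probability $\lambda_u(s,a)/\mathrm{at}_u(s)$, and quits with the remaining probability. On arrival at $s'$, it records the reading with probability $X(u,s')/\mathrm{in}_u(s')$, and in that case it begins a leg from $s'$. A *tour* is a restart followed by successive legs, from node $o$ until the agent quits. A *sweep* consists of a Poisson number of tours, with mean $x_o$.

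**Lemma 2.** *Let $X\in\mathcal X_m$ be regular. From any state, a sweep lasts at most $m$ steps in expectation. The numbers $N_s$ of readings recorded at each state satisfy*

$$\mathbb EN_s=x_s,\qquad\operatorname{Cov}\big((N_s/x_s)_s\big)\preceq2L_X^{-1}.$$

*Fix a guess $\hat\mu$, let $b=\mu-\hat\mu$, and define*

$$\hat b_s=\frac1{x_s}\sum_{y\text{ recorded at }s}(y-\hat\mu_s).\tag{3}$$

*Then for any two matrices $W,H$ of the same size with $S$ columns,*

$$\mathbb E|H\hat b-Wb|^2\le b^\top B_W(X,H)\,b+\sum_s\frac{\sigma_s^2|H_s|^2}{x_s},\tag{4}$$

*where $B_W(X,H)=(W-H)^\top(W-H)+2(H^\top H)\circ L_X^{-1}$.*

Minimizing the worst case of (4) would be too pessimistic. Part of the variance comes from components of $\mu$ that can be learned and then subtracted. The first term on the right of the following constraint accounts for this part:

$$\boxed{\begin{aligned}\Phi(m)=\inf\ \ &\sum_s\beta_s+\sum_s\frac{\sigma_s^2|H_s|^2}{x_s}\\ \text{s.t.}\ \ &B_W(X,H)\preceq\tfrac14M\circ C+\operatorname{diag}\beta,\\ &X\in\mathcal X_m\text{ regular},\quad C\in\mathcal C,\quad\beta\ge0 .\end{aligned}}\tag{5}$$

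If $h_i$ are the rows of $H$, then $(H^\top H)\circ L_X^{-1}=\sum_i\operatorname{diag}(h_i)L_X^{-1}\operatorname{diag}(h_i)$. By Schur complements, $B_W$ is jointly matrix-convex in $(X,H)$, and (5) is a semidefinite program of polynomial size.

**Theorem 1.** *There is a universal constant $c_0$ such that, under Asm. 1, for all $W$, $\sigma$ and $n$,*

$$\mathcal R_n\ge\frac{\Phi(m)}{15}\qquad\text{whenever }m\ge c_0(n+D)\ln^4(2S).$$

**Sketch of the proof.** The dual of (5) provides a Gaussian signal and a function $f$ whose energy is controlled for every design. From $f$ we build a second Gaussian field, of small variance, that masks the signal. The information that a trajectory gathers through the mask is bounded by the oscillations of $f$ along it at $O(\log S)$ scales. At each scale, Lemma 1 turns these oscillations into the energy of a design. So no policy learns much about the signal. Finally, we pass the readings through a sine to make them bounded. The mask and the sine both perturb the target, and the term $\frac14M\circ C$ pays for this. App. C has the full proof.

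### 3.2 Exploration Algorithm

Given a feasible point of (5), let

$$\bar C_{ss'}=\frac1{1-C_{ss'}/2}.$$

This matrix is a sum of entrywise powers of $C/2$, so it is the Gram matrix of some vectors $\psi_s$. Let $\bar W$ and $\bar H$ have columns $W_s\otimes\psi_s$ and $H_s\otimes\psi_s$. The algorithm estimates the enlarged target $\bar W\mu$. This target contains both $W\mu$ and the components that must be learned to reduce the variance.

> **Algorithm 1** (RELAY)
>
> **Input:** an integer $m$, a feasible point $(X,H,C,\beta)$ of (5), and a number of episodes $K$.
>
> Set $\hat\mu^0=0$. For $k=0,\dots,K-1$:
>
> 1. Run a sweep of $X$ for at most $4m$ steps.
> 2. If the sweep is unfinished, set $\hat\mu^{k+1}=\hat\mu^k$.
> 3. Otherwise compute $\hat b$ by (3) with the guess $\hat\mu^k$, and choose
> $$\hat\mu^{k+1}\in\arg\min_{\mu'\in[-1,1]^{\mathcal S}}\big|\bar W(\mu'-\hat\mu^k)-\bar H\hat b\big| .$$
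>
> **Output:** $\hat\theta=W\hat\mu^K$.

**Theorem 2.** *Suppose that the feasible point has objective value $\varphi$. From any starting state and for every admissible $\nu$, RELAY uses at most $4mK$ steps and*

$$\mathbb E|\hat\theta-W\mu|^2\le32\varphi+4(3/4)^K\mathcal R_0 .$$

Theorems 1 and 2 bound the minimax error on both sides by the same function $\Phi$. Together they give our main result.

**Theorem 3.** *Under Asm. 1 and 2, for every $W$, $n$ and $\varepsilon\in(0,1/2)$, there is an algorithm that uses $O\big((n+D)\log^4(2S)\log(1/\varepsilon)\big)$ steps and satisfies*

$$\sup_{\nu\text{ admissible}}\mathbb E|\hat\theta-W\mu|^2\le480\,\mathcal R_n+\varepsilon\mathcal R_0 .$$

*Its planning time and its time per step, outside the restart routine, are polynomial in the input size and $\log(1/\varepsilon)$.*

**Remark (rate).** Suppose that $\sigma_s\ge\sigma_0>0$ for all $s$. Then $\mathcal R_n=\Omega(\sigma_0^2\mathcal R_0/n)$ for $n\ge1$ (App. A.2), so $O(\log(2n/\sigma_0))$ episodes give a purely multiplicative guarantee. We have not optimized the constants. For a fixed MDP and $n\to\infty$, tracking the asymptotic optimum gives a better constant.

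**Remark (problem-dependent constants).** All hidden constants are universal. The moves of RELAY do not depend on the readings, so adapting to them can save only a polylogarithmic factor once $n\ge D$, in the sense of Theorem 3. Within a tour, the agent remembers only the node at which its current leg began.

**Remark (mixing).** The heuristic of Tarbouriech and Lazaric (2019) follows Boyd et al. (2004) and penalizes the slowest mode of a reversible one-step chain. In (5) the legs may be long and need not be reversible. Moreover, slow modes cost nothing as long as they fit under $\frac14M\circ C$.

## 4 The Variance Issue

When the budget is small, the variances of most states cannot be estimated. However, (5) shows that these variances do not matter. Let $r_s=(L_X^{-1})_{ss}$, which is the effective resistance between $s$ and $o$. If $r_s$ is small, a sweep visits $s$ with constant probability, so its variance can be learned. If $r_s$ is large, the noise term of $s$ is already dominated by $\beta_s$.

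**Assumption 3.** *A number $\kappa\ge1$ is known such that $\mathbb E_{y\sim\nu(s)}(y-\mu_s)^4\le\kappa\operatorname{Var}(\nu(s))^2$ for all $s$.*

**Theorem 4.** *Under Asm. 1 and 3, let $\sigma_s^2$ be the true variances, and let $\mathcal R_n$ be the minimax error (1) of a learner that knows them. There is a polynomial-time algorithm that does not know $\sigma$, uses $O\big(\kappa(n+D)\log^4(2S)\log(S/\varepsilon)\big)$ steps, and has error at most $4800\,\mathcal R_n+\varepsilon\mathcal R_0$.*

Some condition like Asm. 3 is needed even for bandits (App. A.1).

## 5 Examples

**All the means.** Let $W=I/\sqrt S$. The diagonal entries of the constraint in (5) show that $H$ may be taken diagonal. Hence

$$\Phi(m)=\inf_{X}\frac1S\sum_s\min_{h\in\mathbb R}\Big\{\big[(1-h)^2+2h^2r_s-\tfrac14\big]_++\frac{h^2\sigma_s^2}{x_s}\Big\}.$$

If all $r_s\le1/8$, the choice $h=1$ leaves $\frac1S\sum_s\sigma_s^2/x_s$. This is the asymptotic objective of Tarbouriech and Lazaric (2019). The finite-budget correction is thus a condition on effective resistances.

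**A spatial average.** On a square grid with nearest-neighbor moves, let $W\mu$ be the average of $\mu$, and let $\sqrt S\le n\le S/100$. Sampling one random site in each of $k$ equal tiles takes $O(\sqrt{kS})$ steps and gives error $O(1/k)$. Conversely, any walk misses a constant fraction of the tiles of side $\lfloor S/(100n)\rfloor$, and we can give these tiles independent random signs. So $\mathcal R_n$ is of order $S/n^2$. The error becomes small long before the grid can be covered, yet it exceeds the bandit rate $1/n$ by a factor of order $S/n$.

**Stationary policies are not enough.** Take the line $\{-k,\dots,k\}$ with $k\ge2$, started at 0. Let $\sigma=0$ and $W\mu=(\mu_{-k},\mu_k)$. Then $D=k$ and $\mathcal R_{3k}=0$.

To see both ends, a policy must reach one end and return to 0. A stationary policy induces a birth-and-death chain $P$, which is reversible on each communicating class. The Carne–Varopoulos bound (Carne, 1985) gives $P^t(0,\pm k)P^{t'}(\pm k,0)\le4e^{-k^2/n}$ for $t,t'\le n$. Both ends are therefore seen with probability at most $8n^2e^{-k^2/n}$. With independent random signs at the ends, the error is at least $1/2$ for all $n\le k^2/(5\ln k)$.

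**Extra steps are needed.** Take a connected graph with deterministic moves and $\sigma=0$. Let the target be the means of all states except the start. If a Hamiltonian path leaves the start, then $\mathcal R_{S-1}=0$. An algorithm with error at most $1/2$ in $S-1$ steps, run on random signs, would find such a path with probability at least $1/2$. So Theorem 3 cannot hold with exactly $n$ steps unless $\mathrm{NP}=\mathrm{RP}$.

## 6 Conclusion and Extensions

One semidefinite program determines the finite-budget complexity of active exploration in a known MDP, for every linear target, up to the factors in Theorems 1 and 2. This gives a lower bound for each instance and shows that ergodicity is unnecessary. Three questions remain open: *(1)* What is the smallest factor in the budget that a polynomial-time algorithm can achieve? *(2)* What can be done when $n$ is much smaller than the restart time? *(3)* What is the right benchmark when the dynamics are unknown? Our results do not address this last case.

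## A Relaxing Assumptions

### A.1 Assumption 3

Consider a bandit with $W=I$, and an algorithm that takes $N\ge n\ge2S$ steps without knowing the variances. If all readings are 0, some arm is pulled at most $N/S$ times in expectation. Make that arm Bernoulli with mean $q=S/(4N)$. The two runs can be coupled to agree with probability at least $3/4$, so the error is $\Omega(q^2)$ on one of the two instances. A learner that knows the variances has error at most $2q/n$ on both. The ratio is $\Omega(Sn/N)$, so Asm. 3 cannot simply be dropped.

On the other hand, Theorem 1 remains true when (1) is restricted to kurtosis at most a universal constant. Its proof uses only readings that are multiples of $\sin(a+tZ)$, with $Z$ standard normal and $t\le1/2$. After centering, these are combinations of the orthogonal variables $\sin tZ$ and $\cos tZ-\mathbb E\cos tZ$. Their kurtoses are continuous in $t$ and tend to 3 and 15 as $t\to0$.

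### A.2 The additive term

Suppose that $\sigma_s\ge\sigma_0$ for all $s$, and let $\mu^*$ attain $\mathcal R_0$. Consider readings in $\{-\sigma_0,\sigma_0\}$ whose mean vector is one of $\pm\sigma_0\mu^*/(4\sqrt n)$. The two hypotheses have Kullback–Leibler divergence $O(1)$ over $n$ steps. Le Cam's two-point bound gives $\mathcal R_n=\Omega(\sigma_0^2\mathcal R_0/n)$.

Without noise, the geometric term in Theorem 2 is necessary. Let every step lead to a uniformly random state, with $\rho$ uniform, $D=1$, $W=I$ and $\sigma=0$. The design $X(o,s)=X(s,o)=8$ with $H=C=I$ shows that $\Phi(16S)=0$. Yet $\mathcal R_n\ge(1-1/S)^n\mathcal R_0$.

## B Proofs

**Proof of Lemma 1.** Let $u_t$ be the state at the last marked time up to and including $t$, or $o$ if there is none. Define

$$\lambda_u(s,a)=\mathbb E\,\#\{0\le t<n:(u_t,s_t,a_t)=(u,s,a)\}.$$

The list begins and ends at $o$. So the first line of (2) holds, $x_o=1$, and $x_s$ is the expected number of marks at $s$.

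Given the past, $s_{t+1}$ has law $p(\cdot|s_t,a_t)$. Hence $\mathrm{in}_u(s)$ is the expected number of times $1\le t\le n$ with $u_{t-1}=u$ and $s_t=s$. The marked ones among these times are counted by $X(u,s)$, which gives the second line.

A time $0\le t\le n$ with $(u_t,s_t)=(u,s)$ is either the start of a leg or an unmarked arrival. The expected number of such times is therefore $\mathrm{at}_u(s)$, which gives the third line. The cost is $n+D$. ∎

The proof uses only the conditional law of the transitions. It therefore also applies when $\nu$ is drawn from a prior.

**Proof of Lemma 2.** Fix a node $u$. Let $T$ be the nonnegative linear map that sends the law of one decision state of a leg from $u$ to the sub-probability law of the next. By construction, $\mathrm{at}_u=x_u\rho_u+T\,\mathrm{at}_u$. Iterating gives $\sum_{j\ge0}T^j\rho_u\le\mathrm{at}_u/x_u$.

It follows that the leg ends almost surely and has mean length at most $\sum_{s,a}\lambda_u(s,a)/x_u$. It ends at $s$ with probability at most $X(u,s)/x_u$. It quits with probability at most

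$$\frac1{x_u}\sum_s\Big(\mathrm{at}_u(s)-\sum_a\lambda_u(s,a)\Big)=\frac{X(u,o)}{x_u}.$$

These upper bounds sum to 1, so they are equalities.

Let $P(s,s')=X(s,s')/x_s$ on $\mathcal S$, and let $\vec L=\operatorname{diag}(x)(I-P)$. The symmetric part of $\vec L$ is $L_X\succ0$. Thus $I-P$ is invertible, and the substochastic matrix $P$ has spectral radius below 1. The first line of (2) gives $x^\top(I-P)=X(o,\cdot)$, so $\mathbb EN_s=x_s$. A sweep therefore contains $x_u$ legs from $u$ and $x_o$ restarts on average. Its mean duration is at most $m$.

Fix $v\in\mathbb R^{\mathcal S}$ and put $g_s=v_s/x_s$. The variable $\sum_sg_sN_s$ is a compound Poisson sum. Its variance is $x_o$ times the second moment of the contribution of one tour. By the Markov property, this equals

$$\sum_sx_sg_s\big(2(I-P)^{-1}g-g\big)_s\le2v^\top\vec L^{-1}v .$$

For $z=\vec L^{-1}v$ we have $v^\top z=z^\top L_Xz$. The Cauchy–Schwarz inequality gives $(v^\top z)^2\le(v^\top L_X^{-1}v)(z^\top L_Xz)$. Hence $v^\top z\le v^\top L_X^{-1}v$, which proves the covariance bound.

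Each recorded reading comes from a different step, and the sweep ignores the readings. So for corresponding rows $h$ and $w$ of $H$ and $W$,

$$\mathbb E(h^\top\hat b-w^\top b)^2\le\big((h-w)^\top b\big)^2+2(h\circ b)^\top L_X^{-1}(h\circ b)+\sum_s\frac{h_s^2\sigma_s^2}{x_s}.$$

Summing over the rows gives (4). ∎

**Proof of Theorem 2.** The power series of $\bar C$ gives

$$\bar C\succeq\mathbf 1\mathbf 1^\top,\qquad\bar C_{ss}\le2,\qquad\tfrac14C\circ\bar C=\tfrac12(\bar C-\mathbf 1\mathbf 1^\top)\preceq\tfrac12\bar C .$$

Let $\bar M=\bar W^\top\bar W=M\circ\bar C$, so that $\bar M\succeq M$. Multiply the constraint of (5) entrywise by $\bar C$. By Prop. 1(a),

$$B_{\bar W}(X,\bar H)=B_W(X,H)\circ\bar C\preceq\tfrac12\bar M+2\operatorname{diag}\beta .$$

Condition on the past before episode $k$, and let $b=\mu-\hat\mu^k\in[-2,2]^{\mathcal S}$. Let $\hat b$ be the vector that the sweep would produce if it were run to its end. Applying (4) to $\bar W$ and $\bar H$ gives

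$$\mathbb E|\bar H\hat b-\bar Wb|^2\le\tfrac12|\bar Wb|^2+8\varphi .$$

If the sweep finishes in time, then $\bar W\hat\mu^{k+1}$ is the projection of $\bar W\hat\mu^k+\bar H\hat b$ onto a convex set that contains $\bar W\mu$. In that case $|\bar W(\hat\mu^{k+1}-\mu)|\le|\bar H\hat b-\bar Wb|$. Otherwise the error is unchanged, and by Markov's inequality this happens with probability at most $1/4$.

So $\Delta_k=\mathbb E|\bar W(\hat\mu^k-\mu)|^2$ satisfies $\Delta_{k+1}\le\frac34\Delta_k+8\varphi$. By Prop. 1(b), $\Delta_0=\langle M,\bar C\circ\mu\mu^\top\rangle\le4\mathcal R_0$. Since $M\preceq\bar M$, the final error is at most $\Delta_K\le32\varphi+4(3/4)^K\mathcal R_0$. ∎

**Proof of Theorem 3.** We may assume that $M\ne0$. Let $m=\lceil c_0(n+D)\ln^4(2S)\rceil$. We compute a feasible point for the budget $m+1$ whose value is at most $\Phi(m)+\varepsilon\operatorname{tr}M/64$. Random signs show that $\operatorname{tr}M\le\mathcal R_0$. Theorems 1 and 2 then give the claim once $4(3/4)^K\le\varepsilon/2$.

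It remains to check the running time. Let $X^0$ be the regular design of Sect. 3.1, scaled to cost 1. Its entries have polynomial bit length, so $L_{X^0}\succeq2^{-\mathrm{poly}}I$. Replacing $X$ by $X+X^0$ preserves the matrix inequality and does not increase the objective.

The point $H=0$, $\beta_s=\operatorname{tr}M$ is feasible. So we may require $\beta_s\le S\operatorname{tr}M$ and, by taking traces, $\|W-H\|_F^2\le(S+1)\operatorname{tr}M$. A violation of the matrix inequality is repaired by adding its largest eigenvalue to every $\beta_s$.

The repaired objective is convex and $2^{\mathrm{poly}}$-Lipschitz. Its domain is the product of a rational polytope, a ball, a box and $\mathcal C$. The ellipsoid method minimizes it to the required accuracy in polynomial time (Grötschel et al., 1988). Each update of $\hat\mu$ is a convex quadratic program with the rational matrices $M\circ\bar C$ and $(W^\top H)\circ\bar C$. ∎

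**Proof of Theorem 4.** Take $m$ as in the previous proof, and let $\Phi$ be the value of (5) for the true variances. We omit the optimization errors, which contribute $O(\varepsilon\mathcal R_0)$ as before. We use the following observation. If $\Pi$ is a diagonal 0–1 matrix and $(X,H,C,\beta)$ is feasible for $W$, then $(X,H\Pi,C,\beta)$ is feasible for $W\Pi$. To see this, multiply the constraint by $\Pi$ on both sides.

Solve (5) with all variances set to 0, which gives a point with $\sum_s\beta_s\le\Phi$. Let $\mathcal T=\{s:r_s<1/3\}$, and let $\Pi$ be the coordinate projection onto $\mathcal T$. We estimate $W(I-\Pi)\mu$ and $W\Pi\mu$ separately.

*States outside $\mathcal T$.* The diagonal of the constraint reads

$$|W_s-H_s|^2+2r_s|H_s|^2\le\tfrac14|W_s|^2+\beta_s .$$

We also have $\frac14|W_s|^2\le|W_s-H_s|^2+\frac13|H_s|^2$ and $r_s\ge1/(L_X)_{ss}\ge1/x_s$. For $s\notin\mathcal T$ this gives $\beta_s\ge r_s|H_s|^2\ge|H_s|^2/x_s$. So the point $(X,H(I-\Pi),C,\beta)$ has value at most $2\Phi$ even with $\sigma\equiv1$. RELAY estimates $W(I-\Pi)\mu$ with error at most $64\Phi+O(\varepsilon\mathcal R_0)$.

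*States in $\mathcal T$.* By Lemma 2 and the second moment method, $\mathbb P(N_s>0)\ge1/(1+2r_s)\ge3/5$. A sweep stopped after $4m$ steps thus yields a reading at $s$ with probability at least $3/5-1/4>1/3$, whatever the past. Run $O(\kappa\log(S/\varepsilon))$ such sweeps. With probability at least $1-\varepsilon$, every $s\in\mathcal T$ then has $c\kappa\log(S/\varepsilon)$ independent readings, for any prescribed constant $c$.

For two readings $y,y'$ at $s$, the variable $(y-y')^2/2$ has mean $\sigma_s^2$ and second moment at most $2\kappa\sigma_s^4$. By Chebyshev's inequality, an average of $\lceil32\kappa\rceil$ independent copies lies in $[\sigma_s^2/2,3\sigma_s^2/2]$ with probability at least $3/4$. Let $\hat\sigma_s^2$ be twice the median of $O(\log(S/\varepsilon))$ such averages, capped at 1. With probability at least $1-2\varepsilon$, we have $\sigma_s^2\le\hat\sigma_s^2\le3\sigma_s^2$ on all of $\mathcal T$. Set $\hat\sigma_s=1$ wherever no estimate is available.

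On this event, the program for $W\Pi$ and $\hat\sigma$ has value at most $3\Phi$, by the observation above. RELAY, run on fresh data, estimates $W\Pi\mu$ with error at most $96\Phi+O(\varepsilon\mathcal R_0)$. Outside the event, its error is at most $4\mathcal R_0$.

The sum of the two estimates has error at most $320\Phi+O(\varepsilon\mathcal R_0)$. Apply Theorem 1 and rescale $\varepsilon$. ∎

## C Proof of Theorem 1

### C.1 Preliminaries

Let $\Lambda=2+\ln S$. Throughout this subsection, $f$ maps $\mathcal S$ to a Euclidean space and $f_o=0$.

**Lemma 3.** *Fix $r>0$. Let $(\xi_a)_{a\in\mathcal S}$ be independent standard exponential variables, and put*

$$c(s)=\arg\min_{a\in\mathcal S}\ \xi_a\,e^{|f_s-f_a|/r}.$$

*Fix $u\in\mathcal S$, and let $q$ be the law of $c(u)$. Then*

*(a) $\sum_aq(a)|f_a-f_u|^2\le2\Lambda^2r^2$;*

*(b) for each $a$, the probability that $c(s)=a$ for some $s$ with $|f_s-f_u|\le r$ is at most $e^2q(a)$.*

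*Proof.* Let $d_a=|f_u-f_a|/r$ and $w_a=e^{-d_a}$. Then $q(a)=w_a/\sum_{a'}w_{a'}$, and $q(a)\le w_a$ because $w_u=1$. The function $d^2e^{-d}$ decreases for $d\ge2$. Splitting the sum at $d_a=\Lambda$ gives $\sum_aq(a)d_a^2\le\Lambda^2+S\Lambda^2e^{-\Lambda}\le2\Lambda^2$.

By the triangle inequality, the event in (b) implies that $\xi_a/(e^2w_a)\le\xi_{a'}/w_{a'}$ for all $a'\ne a$. This has probability $e^2w_a/(e^2w_a+\sum_{a'\ne a}w_{a'})\le e^2q(a)$. ∎

The next lemma constructs the mask. Given vectors $(\gamma_s)_{s\in\mathcal S}$ and a set $\mathcal V\subseteq\mathcal S$, define

$$I(\mathcal V)=\inf\{\|F\|_F^2:\ F\text{ linear},\ F\gamma_s=f_s\text{ for all }s\in\mathcal V\}.$$

**Lemma 4.** *There are finite-dimensional vectors $\gamma_s$ with $|\gamma_s|\le1$, depending only on $f$, with the following property. For every policy and every prior on $\nu$, the visited set $\mathcal V=\{s_1,\dots,s_n\}$ satisfies*

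$$\mathbb E\,I(\mathcal V)\le c_1\Lambda^4\max_{X\in\mathcal X_{n+D}}\mathcal E_X(f),$$

*where $c_1$ is a universal constant.*

*Proof.* **The vectors.** Put $\gamma_s=0$ when $f_s=0$. Such states impose no condition on $F$. For any other state, define the integer $k(s)$ by $2^{k(s)-1}<|f_s|\le2^{k(s)}$.

Let $c_k$ be independent random maps given by Lemma 3 with $r=2^k$, and let $J=\lceil\log_2(2S)\rceil$. Assign to $s$ the sequence

$$a_0(s)=o,\qquad a_j(s)=c_{k(s)-j}(s)\quad(1\le j\le J),\qquad a_{J+1}(s)=s .$$

The *links* of $s$ are the triples $(j,a_{j-1}(s),a_j(s))$ for $1\le j\le J+1$. The link $(j,a,b)$ has level $j$ and weight $|f_b-f_a|^2$.

Only finitely many maps $c_k$ are used, so they have finitely many joint outcomes $\omega$. Let $P_\omega$ be their probabilities. Take orthonormal vectors $\mathbf e_{\omega,\ell}$ indexed by outcomes and links, and set

$$\gamma_s=\sum_\omega\sqrt{\frac{P_\omega}{J+1}}\ \sum_{\ell\text{ a link of }s\text{ under }\omega}\mathbf e_{\omega,\ell}.$$

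This is a deterministic unit vector.

Given $\mathcal V$, let $F\mathbf e_{\omega,(j,a,b)}=\sqrt{(J+1)P_\omega}\,(f_b-f_a)$ if some state of $\mathcal V$ has this link under $\omega$, and let it be 0 otherwise. Telescoping gives $F\gamma_s=f_s$ on $\mathcal V$. Therefore

$$I(\mathcal V)\le(J+1)\,\mathbb E_\omega\big[\text{total weight of the distinct links of the states in }\mathcal V\big].\tag{6}$$

This holds for each fixed $\mathcal V$, so the outcome $\omega$ may be treated as independent of the trajectory.

**Marks.** For each $1\le j\le J$, mark the trajectory as follows. Start with $u=o$. Mark time $t$ if $|f_{s_t}-f_u|>2^{-j-1}|f_{s_t}|$, and in that case set $u=s_t$. Let

$$Q_j=4^{-j}\sum_{t\text{ marked}}|f_{s_t}|^2 .$$

Then $Q_j$ is at most 4 times the sum of the squared increments of $f$ along the list of Lemma 1. That lemma gives

$$\mathbb EQ_j\le8\max_{X\in\mathcal X_{n+D}}\mathcal E_X(f).\tag{7}$$

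Attach each visited $s$ with $f_s\ne0$ to the value of $u$ just after its first visit. Then $|f_s-f_u|\le2^{-j-1}|f_s|$. In particular, $u$ is a marked state rather than $o$, and

$$|f_s-f_u|\le2^{k(s)-j},\qquad\tfrac45|f_u|\le|f_s|\le\tfrac43|f_u| .$$

So $k(s)$ takes at most two values among the states attached to $u$, and each value satisfies $2^{k(s)}\le3|f_u|$.

**Weights.** Fix the trajectory and a level $2\le j\le J$. Consider the states attached to a given $u$ that have a given value $k(s)=k$. Let $q$ and $q'$ be the laws of $c_{k-j+1}(u)$ and $c_{k-j}(u)$. By Lemma 3(b) and independence, one of these states has the link $(j,a,b)$ with probability at most $e^4q(a)q'(b)$. By Lemma 3(a), their level-$j$ links have expected total weight at most

$$2e^4\sum_{a,b}q(a)q'(b)\big(|f_a-f_u|^2+|f_b-f_u|^2\big)=O\big(\Lambda^24^{-j}|f_u|^2\big).$$

For $j=1$ the same bound holds with $q$ the point mass at $o$, because $|f_o-f_u|=|f_u|$. Summing over $u$ and $k$, each level $j\le J$ contributes $O(\Lambda^2Q_j)$.

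At level $J+1$, the link of a visited state $s$ has expected weight at most $2\Lambda^24^{k(s)-J}$. The attachment for $j=1$ shows that $4^{k(s)}=O(Q_1)$. There are at most $S\le4^J$ states, so this level contributes $O(\Lambda^2Q_1)$.

By (6), $I(\mathcal V)=O\big(J\Lambda^2\sum_{j\le J}Q_j\big)$. Now use (7) and $J=O(\Lambda)$. ∎

### C.2 Core of the proof

Assume that $m\ge(20c_1\Lambda^4+1)(n+D)$. Since $\Lambda\le3\ln(2S)$, this holds for a suitable $c_0$. Fix a policy and an estimator $\hat\theta$ with budget $n$ and worst-case error $R$. We show that $\Phi(m)\le15R$.

**Step 1 (a dual certificate).** By Prop. 1(c),

$$\Phi(m)=\inf_{X,H,C}\ \max_{\Sigma\in\mathcal C}\Big\{\big\langle\Sigma,B_W(X,H)-\tfrac14M\circ C\big\rangle+\sum_s\frac{\sigma_s^2|H_s|^2}{x_s}\Big\}.$$

The expression is convex in $(X,H,C)$ and affine in $\Sigma$. By Prop. 1(d), there is a $\Sigma\in\mathcal C$ such that

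$$\Phi(m)+\tfrac14\Theta=\inf_{X\in\mathcal X_m\text{ regular}}V(X),\tag{8}$$

where

$$\Theta=\max_{C\in\mathcal C}\langle M,\Sigma\circ C\rangle,\qquad V(X)=\min_H\Big\{\langle\Sigma,B_W(X,H)\rangle+\sum_s\frac{\sigma_s^2|H_s|^2}{x_s}\Big\}.$$

Write $\Sigma_{ss'}=\langle\phi_s,\phi_{s'}\rangle$ with $\phi_s\in\mathbb R^S$. Consider triples $\tau=(z,f,\chi)$ with $z\in\mathbb R^S$, $f:\mathcal S\to\mathbb R^S$ and $\chi:\mathcal S\to\mathbb R$. Put

$$\|\tau\|_X^2=|z|^2+\tfrac12\mathcal E_X(f)+\sum_sx_s\chi_s^2 .$$

For each row $i$ of $W$ and each state $s$, define the linear functionals

$$\ell^i(\tau)=\sum_sW_{is}\langle\phi_s,z\rangle,\qquad\ell_s(\tau)=\langle\phi_s,z+f_s\rangle+\sigma_s\chi_s .$$

Let $\mathcal N$ be the common kernel of the $\ell_s$. It does not depend on $X$.

For regular $X$, the contribution of row $i$ to the expression defining $V(X)$ is exactly the squared dual norm of $\ell^i-\sum_sH_{is}\ell_s$. Its minimum over row $i$ of $H$ is the squared norm of the restriction of $\ell^i$ to $\mathcal N$. Hence

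$$V(X)=\sup_{\tau^1,\tau^2,\ldots\in\mathcal N}\ \sum_i\big(2\ell^i(\tau^i)-\|\tau^i\|_X^2\big).$$

The right side is a finite convex function on all of $\mathcal X_m$. Mixing any design with an arbitrarily small share of a regular one makes it regular. So the infimum in (8) equals the infimum over $\mathcal X_m$.

The sum is affine in $X$ and concave in $(\tau^i)$. Fix $\delta>0$. By Prop. 1(d) again, there are $\tau^i=(z^i,f^i,\chi^i)\in\mathcal N$ such that

$$\sum_i\big(2\ell^i(\tau^i)-|z^i|^2\big)-\mathcal I\ \ge\ \Phi(m)+\tfrac14\Theta-\delta.\tag{9}$$

Here $f_s=(f^i_s)_i$, $\chi_s=(\chi^i_s)_i$, and

$$\mathcal I=\max_{X\in\mathcal X_m}\Big\{\tfrac12\mathcal E_X(f)+\sum_sx_s|\chi_s|^2\Big\}.$$

**Step 2 (the prior).** Let $\gamma_s$ be the vectors of Lemma 4 for this $f$, and let $G\in\mathcal C$ be their Gram matrix. Take a vector $\zeta$ and a matrix $\Xi$ with independent standard normal entries. Define the signal $Y$ and the masked signal $g$ by

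$$Y_s=\langle\phi_s,\zeta\rangle,\qquad g_s=\big\langle\phi_s,\ \zeta+10^{-1/2}\,\Xi\gamma_s\big\rangle .$$

The covariance of $g$ is $\Gamma=\Sigma\circ(\mathbf 1\mathbf 1^\top+G/10)$, and $\Gamma_{ss}\le1.1$.

Given $g$, let $\nu(s)$ be the law of

$$\tfrac34\,e^{(\Gamma_{ss}+\sigma_s^2)/8}\,\sin\frac{g_s+\sigma_sZ}2,\qquad Z\text{ standard normal}.$$

The prefactor is at most $\frac34e^{2.1/8}<1$. So the reading lies in $[-1,1]$ and is a $\sigma_s$-Lipschitz function of $Z$. Thus $\nu$ is admissible for every $g$. Its mean is $\mu=\frac38\tilde\mu$, where

$$\tilde\mu_s=2e^{\Gamma_{ss}/8}\sin(g_s/2).$$

The Gaussian characteristic function gives $\mathbb E\tilde\mu_s\tilde\mu_{s'}=4\sinh(\Gamma_{ss'}/4)$. Gaussian integration by parts gives $\mathbb E\tilde\mu_sY_{s'}=\Sigma_{ss'}$. With $\sinh$ and powers taken entrywise, we obtain

$$\mathbb E(\tilde\mu-Y)(\tilde\mu-Y)^\top=4\sinh(\Gamma/4)-\Sigma=\Sigma\circ C',$$

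where

$$C'=\frac G{10}+\Big(\mathbf 1\mathbf 1^\top+\frac G{10}\Big)\circ\sum_{j\ge1}\frac{(\Gamma/4)^{\circ2j}}{(2j+1)!}.$$

By Prop. 1(a), $C'\succeq0$. Its diagonal entries are at most $0.1+1.1\big(\frac{\sinh0.275}{0.275}-1\big)<\frac18$. Hence $8C'\in\mathcal C$ and $\mathbb E|W(\tilde\mu-Y)|^2\le\Theta/8$. It follows that

$$\mathbb E\big|\tfrac83\hat\theta-WY\big|^2\le2\cdot\tfrac{64}9R+\tfrac14\Theta .\tag{10}$$

**Step 3 (the error of estimating the signal).** Reveal to the learner the variables $g_{s_t}+\sigma_{s_t}Z_t$ from which its readings are computed. Given this enlarged history, the next action and state are independent of $(\zeta,\Xi)$. By induction on $t$, the conditional law of $(\zeta,\Xi)$ is Gaussian. Its covariance is the one it would have if the sequence $s_1,\dots,s_t$ had been fixed in advance.

So fix a sequence $s_1,\dots,s_n$, with visited set $\mathcal V$. The revealed variables are a linear function of the standard Gaussian vector $U=(\zeta,\Xi,Z_1,\dots,Z_n)$. The conditional variance of a linear form $\langle a,U\rangle$ is the squared length of the projection of $a$ onto the kernel of this function. It is therefore at least $2\langle a,U'\rangle-|U'|^2$ for every $U'$ in the kernel.

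Let $F=(F^i)_i$ attain $I(\mathcal V)$, so that $F^i\gamma_s=f^i_s$ on $\mathcal V$. Consider

$$U^i=\big(z^i,\ \sqrt{10}\,F^i,\ \chi^i_{s_1},\dots,\chi^i_{s_n}\big).$$

At $U^i$, the $t$-th revealed variable equals $\ell_{s_t}(\tau^i)=0$, so $U^i$ lies in the kernel. The form $(WY)_i$ takes the value $\ell^i(\tau^i)$ there. Sum over $i$ and average over the history. This gives

$$\mathbb E\big|\tfrac83\hat\theta-WY\big|^2\ge\sum_i\big(2\ell^i(\tau^i)-|z^i|^2\big)-10\,\mathbb EI(\mathcal V)-\mathbb E\sum_{t=1}^n|\chi_{s_t}|^2 .\tag{11}$$

**Step 4 (putting everything together).** Recall that $\mathcal X_{n+D}=\frac{n+D}m\mathcal X_m$. Lemma 4, and Lemma 1 with every time marked, give

$$\mathbb EI(\mathcal V)\le2c_1\Lambda^4\,\frac{n+D}m\,\mathcal I,\qquad\mathbb E\sum_{t=1}^n|\chi_{s_t}|^2\le\frac{n+D}m\,\mathcal I .$$

By the choice of $m$, the last two terms of (11) subtract at most $\mathcal I$. Combining (9), (10) and (11),

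$$\Phi(m)+\tfrac14\Theta-\delta\le\tfrac{128}9R+\tfrac14\Theta .$$

Since $\delta$ is arbitrary, $\Phi(m)\le15R$. Taking the infimum over policies and estimators proves Theorem 1. ∎
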